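# Exact convergence rates for the gradient differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, lower semicontinuous, convex function with a minimizer on an infinite dimensional Hilbert space. Let $x(t)$ solve $x'(t)\in-\partial f(x(t))$, and let $x^*$ be its weak limit. Brézis and Güler estimated the gap $e(t)=f(x(t))-\min f$ in terms of distances to $x^*$. We determine exactly which gap functions $e$, initial distances $R=\|x(0)-x^*\|$ and limiting distances $\rho=\lim\|x(t)-x^*\|$ occur together as $f$ and $x(0)$ vary. They occur if and only if $e$ is nonnegative, convex and nonincreasing,
$$\rho^2+2\int_0^\infty e\,dt\le R^2\le\Big(\int_0^\infty\sqrt{-e'}\,dt\Big)^2,$$
and $\rho=0$ whenever $\int_1^\infty\sqrt{-e'}\,dt<\infty$. Thus strong convergence alone places no restriction on the rate, while a fast enough rate forces strong convergence. For a positive nonincreasing $\varphi$, the rate $O(\varphi(t))$ guarantees strong convergence if and only if $\int_1^\infty\sqrt{\varphi(t)/t}\,dt<\infty$. For $\varphi(t)=1/(t\log^p(t+1))$ this means $p>2$. The same threshold holds for the proximal point algorithm with unit steps, and for steepest descent with unit steps on convex functions with a 1–Lipschitz gradient.

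**Key words.** Convergence rate, subdifferential, gradient flow, strong convergence, Baillon's counterexample, proximal point algorithm.

**AMS subject classifications:** primary 90C25, 34G25; secondary 47H20, 90C60.

## 1 Introduction

Let $f:H\to\mathbb R\cup\{\infty\}$ be a proper, lower semicontinuous (lsc), convex function on a real Hilbert space $H$. We assume throughout that the problem
$$\min_{x\in H}f(x)$$
has a solution. In continuous time, steepest descent and the proximal point algorithm for this problem both become
$$x'(t)\in-\partial f(x(t)),\qquad x(0)=x_0\in\overline{\operatorname{dom}(f)}.\tag{1.1}$$

We use the following facts from Brézis [4, Theorems 3.1 and 3.2]. Exactly one curve $x(t)$, continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, satisfies (1.1) almost everywhere. We call it a *trajectory*. At every $t>0$ its right derivative is $-\partial f^0(x(t))$, where $\partial f^0(x)$ denotes the element of least norm in $\partial f(x)$. The *gap*
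$$e(t)=f(x(t))-\min f$$
is convex and nonincreasing on $(0,\infty)$, and it determines the speed of the trajectory:
$$v(t):=\sqrt{-d^+e(t)/dt}=\|\partial f^0(x(t))\|.\tag{1.2}$$
By a theorem of Bruck [5], $x(t)$ converges weakly to a minimizer $x^*$. The distance $r(t)=\|x(t)-x^*\|$ is nonincreasing, and we write
$$R=r(0),\qquad \rho=\lim_{t\to\infty}r(t).$$
Strong convergence means $\rho=0$. Baillon [1] showed that it can fail, and Güler [6] did the same for the proximal point algorithm.

In [7], Güler proves that
$$f(x(t))-f(u)\le\frac{\|u-x_0\|^2}{2t}-\frac{\|u-x(t)\|^2}{2t}-\frac t2\|\partial f^0(x(t))\|^2\tag{1.3}$$
for all $u\in H$ and $t>0$. For strongly convergent trajectories he also proves
$$e(t)\le\Big(\int_0^t r(s)^{-2}\,ds\Big)^{-1}=o(1/t).\tag{1.4}$$

More is now known. Taylor, Hendrickx and Glineur [9] found the best constant in the $O(1/t)$ estimate for the proximal point algorithm; in continuous time their bound reads $e(t)\le R^2/4t$. The work closest to ours is that of Siegel and Wojtowytsch [8]. They note that $2\int_0^\infty e\le R^2$, so that $e(t)=o(1/t)$ even without strong convergence. They show that every decreasing integrable function is *dominated*, for $t\ge1$, by the gap of some trajectory of a fixed quadratic function. They also show that every decreasing convex $C^2$ function on $[0,\infty)$ with limit $0$ and $\int_0^\infty v<\infty$ is a gap function on the real line, and that $\liminf t(\log t)^2e(t)=0$ along trajectories of finite length. These results do not identify the gap functions of infinite length or the distances that go with a given gap. Nor do they say at which rates strong convergence can fail.

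This paper answers these questions. Theorem 2.2 gives necessary and sufficient conditions on the triple $(e,R,\rho)$ in an infinite dimensional space, so that every valid estimate among these quantities is a consequence of those conditions. We derive from it exact forms of (1.3), for $f(u)<f(x(t))$, and of (1.4). We also obtain the precise rate at which strong convergence becomes automatic.

The necessity of the conditions is classical, and our contribution is their sufficiency. The main step shows that *every* gap function of infinite length at infinity belongs to a counterexample of Baillon's type, with any prescribed $\rho>0$ and the least possible $R$. For this we place points on a curve of unit vectors with Gaussian inner products, an idea due to Bauschke and Tung [2, 3]. They use it to build weakly but not strongly convergent iterations, including proximal ones in [3], but they do not prescribe the objective values. We fit the radii and angles to a given piecewise affine gap, and then reach an arbitrary gap by averaging.

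## 2 Convergence rate estimates

We first record the inequalities that lie behind (1.3); compare the Appendix of [7]. For $u\in\operatorname{dom}(f)$, put $e_u(t)=f(x(t))-f(u)$ and $r_u(t)=\|x(t)-u\|$.

**Lemma 2.1.** *For $0\le s<t$,*
$$r_u(t)^2+2\int_s^te_u\le r_u(s)^2\le\Big(r_u(t)+\int_s^tv\Big)^2,\qquad e_u(t)\le v(t)r_u(t).\tag{2.1}$$

*Proof.* The subgradient inequality gives
$$e_u(t)\le\langle\partial f^0(x(t)),x(t)-u\rangle=-\frac12\frac{d^+}{dt}r_u(t)^2 .$$
Integration yields the first inequality, and the Cauchy–Schwarz inequality yields the third. The second is the triangle inequality. □

If we replace the convex function $e_u$ by its tangent line at $t$, the first inequality becomes
$$r_u(t)^2+2(t-s)e_u(t)+(t-s)^2v(t)^2\le r_u(s)^2.\tag{2.2}$$
For $s=0$ this is (1.3).

Call $e:(0,\infty)\to[0,\infty)$ a *profile* if it is convex, nonincreasing and integrable. Its speed $v$ is defined by the first equality in (1.2). The speed is nonincreasing and right continuous, and $e(t)=\int_t^\infty v^2$. Since $tv(t)\le\int_0^tv$, every profile satisfies
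$$2\int_0^\infty e=2\int_0^\infty tv(t)^2\,dt\le\Big(\int_0^\infty v\Big)^2,\tag{2.3}$$
where the right side may be infinite. Our main result is the following.

**Theorem 2.2.** *Let $H$ be infinite dimensional, let $e:(0,\infty)\to[0,\infty)$, and let $R,\rho\in[0,\infty)$. The following are equivalent.*

*(a) Some proper, lsc, convex function on $H$ with a minimizer has a trajectory with gap $e$, initial distance $R$ and limiting distance $\rho$.*

*(b) The function $e$ is a profile,*
$$\rho^2+2\int_0^\infty e\le R^2\le\Big(\int_0^\infty v\Big)^2,\tag{2.4}$$
*and $\rho=0$ if $\int_1^\infty v<\infty$.*

*When (b) holds, the function in (a) can be chosen to have a unique minimizer. If $v$ is bounded, it can also be chosen finite valued and Lipschitz continuous.*

*Proof.* Assume (a). In (2.1), take $u=x^*$ and let $t\to\infty$. This gives the first inequality in
$$\rho^2+2\int_s^\infty e\le r(s)^2\le\Big(\int_s^\infty v\Big)^2,\qquad s\ge0.\tag{2.5}$$
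The second follows from $r(s)\le\liminf_{t\to\infty}\|x(s)-x(t)\|$, which holds by weak convergence. Taking $s=0$, and then letting $s\to\infty$, we obtain (b). The converse is proved in Section 3. □

The first corollary is the exact form of (1.3) when $f(u)<f(x(T))$. It shows that nothing can be added to Lemma 2.1 in this case.

**Corollary 2.3.** *Let $H$ be infinite dimensional, $T>0$, $e:(0,T]\to(0,\infty)$, and $R,D\ge0$. There exist $f$, $x_0$ and $u$ with $e_u=e$ on $(0,T]$, $r_u(0)=R$ and $r_u(T)=D$ if and only if $e$ is continuous, convex and nonincreasing, and*
$$e(T)\le v(T-)D,\qquad D^2+2\int_0^Te\le R^2\le\Big(D+\int_0^Tv\Big)^2 .$$

*Proof.* Necessity follows from Lemma 2.1. Conversely, the conditions force $D>0$. Put $c=e(T)/D\le v(T-)$, and extend $e$ to a profile by setting $e(t)=(e(T)-c^2(t-T))_+$ for $t>T$. Then $2\int_T^\infty e=D^2$ and $\int_T^\infty v=D$. Thus Theorem 2.2 applies with $\rho=0$. Take $u=x^*$. By (2.5), $r(T)=D$. □

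Next we sharpen the pointwise bounds, without assuming strong convergence.

**Corollary 2.4.** *For every trajectory and $0\le s<t$,*
$$e(t)\le\frac{r(s)^2-\rho^2}{4(t-s)},\qquad e(t)\le r(t)\,\frac{r(s)-r(t)}{t-s}.\tag{2.6}$$
*If $r(t)>0$, then*
$$e(t)\le\Big(\int_0^tr(s)^{-2}\,ds\Big)^{-1}-\frac{r(t)^2}{t}.\tag{2.7}$$
*If $H$ is infinite dimensional, $t>0$ and $R>\rho\ge0$, then the supremum of $e(t)$ over all functions and trajectories with these values of $R$ and $\rho$ is $(R^2-\rho^2)/4t$.*

*Proof.* Convexity gives $\int_s^{2t-s}e\ge2(t-s)e(t)$, so the first bound follows from (2.5). Multiply (2.2), with $u=x^*$, by $r(t)^2$ and use $v(t)r(t)\ge e(t)$. We get
$$r(t)r(s)\ge r(t)^2+(t-s)e(t),$$
which is the second bound. It implies
$$\int_0^tr(s)^{-2}\,ds\le\int_0^t\frac{r(t)^2\,d\sigma}{(r(t)^2+\sigma e(t))^2}=\frac{t}{r(t)^2+te(t)},$$
and this is (2.7).

For the last claim, let $e_0(\sigma)$ and $e_1(\sigma)$ be multiples of $(2t-\sigma)_+$ and $1/((\sigma+2)\log^2(\sigma+2))$, scaled so that $2\int e_0=2\int e_1=R^2-\rho^2$. Then $e_0(t)=(R^2-\rho^2)/4t$, and the speed of $e_1$ is not integrable at infinity. Apply Theorem 2.2 to $(1-\varepsilon)e_0+\varepsilon e_1$ and let $\varepsilon\downarrow0$. □

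Part (i) of the next corollary is the exact form of (1.4). It identifies all rates compatible with given information on the distance to $x^*$.

**Corollary 2.5.** *Let $H$ be infinite dimensional, and let $e$ be a profile.*

*(i) Given $D:[0,\infty)\to[0,\infty)$, the profile $e$ is the gap of a trajectory with $r\le D$ if and only if $2\int_t^\infty e\le D(t)^2$ for all $t\ge0$. In particular, $e$ is always the gap of a strongly convergent trajectory.*

*(ii) The profile $e$ is the gap of a trajectory that does not converge strongly if and only if $\int_1^\infty v=\infty$. In that case every $\rho>0$ occurs, with $r(t)^2=\rho^2+2\int_t^\infty e$ for all $t$.*

*Proof.* The "only if" statements follow from (2.5). For the others, apply Theorem 2.2 with $R^2=\rho^2+2\int_0^\infty e$. In (i) we take $\rho=0$, which is allowed by (2.3). By Lemma 2.1, the function $r(t)^2-2\int_t^\infty e$ is nonincreasing. It equals $\rho^2$ at $0$ and at $\infty$, so it is constant. □

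For example, let $p>0$. The function $1/((t+2)\log^p(t+2))$ is a gap function if and only if $p>1$. It is the gap of a trajectory without a strong limit if and only if $1<p\le2$. We now treat arbitrary upper bounds.

**Corollary 2.6.** *Let $\varphi:[1,\infty)\to(0,\infty)$ be nonincreasing. If*
$$\int_1^\infty\sqrt{\varphi(t)/t}\,dt<\infty,\tag{2.8}$$
*then every trajectory with $e(t)=O(\varphi(t))$ converges strongly. If (2.8) fails and $H$ is infinite dimensional, then some Lipschitz convex function with a unique minimizer has a trajectory that satisfies $e\le\varphi$ on $[1,\infty)$ and does not converge strongly.*

*Proof.* Convexity gives $v(t)^2\le2e(t/2)/t$. Under (2.8) we therefore have $\int_1^\infty v<\infty$, and $\rho=0$ by (2.5).

Suppose that (2.8) fails. We may assume $\varphi(t)\to0$, since otherwise we can replace $\varphi$ by $(\inf\varphi)/t$. Put $\varphi_k=\varphi(2^k)$ for $k\ge0$. By monotonicity, (2.8) is equivalent to $\sum\sqrt{2^k\varphi_k}<\infty$, so this series diverges. Let $\beta_k=\sqrt{2^k(\varphi_k-\varphi_{k+1})}$. Since
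$$\sqrt{2^k\varphi_k}\le\sum_{j\ge k}2^{(k-j)/2}\beta_j,$$
we have $\sum\beta_k=\infty$. Set $\beta_k'=\min(\beta_k,1)$ and $\gamma_k=\beta_k'/(1+\beta_0'+\dots+\beta_k')$. Then $\gamma_k\le\beta_k$, and the Abel–Dini theorem gives $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Define
$$e(t)=\sum_{k\ge0}\gamma_k^2\,4^{-k}(2^k-t)_+.\tag{2.9}$$
This is a profile with bounded speed, and $2\int e=\sum\gamma_k^2$. On $[2^{k-1},2^k)$ we have $v\ge\gamma_k2^{-k}$, so $\int_1^\infty v=\infty$. For $t\ge1$,
$$e(t)\le\sum_{2^k>t}\gamma_k^22^{-k}\le\sum_{2^k>t}(\varphi_k-\varphi_{k+1})\le\varphi(t).$$
Now apply Theorem 2.2 with $\rho=1$ and $R^2=1+2\int e$. □

## 3 Trajectories with a prescribed gap

In this section we prove that (b) implies (a) in Theorem 2.2. We construct the curve first and the function afterwards.

A *model* for a profile $e$ in a Hilbert space $K$ is a continuous curve $x:[0,\infty)\to K$ together with a locally integrable function $g:(0,\infty)\to K$. We require that $x(t)\to0$ weakly as $t\to\infty$, that $x(t)-x(s)=-\int_s^tg$ for $0<s<t$, and that
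$$e(s)\ge e(t)+\langle g(t),x(s)-x(t)\rangle\qquad\text{for all }s,t>0.\tag{3.1}$$
By (3.1), the function $s\mapsto e(s)-\langle g(t),x(s)\rangle$ is minimal at $s=t$. Differentiating shows that $\|g(t)\|=v(t)$ for almost all $t$. The orthogonal sum of models for $e_1$ and $e_2$ is a model for $e_1+e_2$.

The first lemma is a version of the usual convex interpolation argument; compare [9].

**Lemma 3.1.** *Let $(x,g)$ be a model for $e$ in $H$. There is a proper, lsc, convex function $f$ on $H$, with unique minimizer $0$, for which $x$ is a trajectory with gap $e$. If $v$ is bounded, $f$ can be chosen Lipschitz continuous.*

*Proof.* Let $E$ be the closed convex hull of $\{(x(t),\alpha):t>0,\ \alpha\ge e(t)\}$ in $H\times\mathbb R$. It is the epigraph of a proper, lsc, convex function $f\ge0$ with $f(x(t))\le e(t)$. By (3.1), $E$ lies above the graph of each affine function
$$\ell_t(z)=e(t)+\langle g(t),z-x(t)\rangle .$$
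Hence $f(x(t))=e(t)$ and $g(t)\in\partial f(x(t))$, so $x$ is a trajectory. Since $E$ is weakly closed and $e(t)\to0$, we have $f(0)=0$.

To see that there is no other minimizer, fix $h\in H$ and $\varepsilon>0$. We claim that, for some $C\ge0$,
$$\langle h,x(t)\rangle\le\varepsilon+Ce(t)\qquad\text{for all }t>0 .$$
If $\langle h,x(t)\rangle<\varepsilon$ for all $t>0$, take $C=0$. Otherwise there is a last time $t_0>0$ with $\langle h,x(t_0)\rangle\ge\varepsilon$. We have $e(t_0)>0$, because $e(t_0)=0$ would make $x$ constant on $[t_0,\infty)$, and hence zero there. So $C=\|h\|\max_{t\le t_0}\|x(t)\|/e(t_0)$ works.

The claim passes to $E$ and gives $\langle h,z\rangle\le\varepsilon+Cf(z)$ on $\operatorname{dom}(f)$. As $h$ and $\varepsilon$ are arbitrary, $f(z)=0$ implies $z=0$.

Finally, suppose $v\le M$ with $0<M<\infty$, and put $\tilde f(z)=\inf_y\{f(y)+M\|z-y\|\}$. This function is convex and $M$–Lipschitz, and $\ell_t\le\tilde f\le f$ for almost all $t$. So $x$ is a trajectory of $\tilde f$, and $\tilde f(x(t))=e(t)$ for all $t>0$ by continuity. If $\tilde f(z)=0$, there are $y_n\to z$ with $f(y_n)\to0$. Then $f(z)=0$, and so $z=0$. □

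A profile with $\int_0^\infty v<\infty$ has the *line model*
$$K=\mathbb R,\qquad x(t)=\int_t^\infty v,\qquad g(t)=v(t),\tag{3.2}$$
as in [8, Lemma 2.7]. Here (3.1) says that $v(t)\int_t^sv\ge\int_t^sv^2$, which holds for either order of $s$ and $t$ because $v$ is nonincreasing. This model attains the upper bound in (2.5).

It is harder to attain the lower bound when $\rho>0$. We begin with a special class of piecewise affine profiles.

**Lemma 3.2.** *Let $\rho>0$ and $0=t_0\le t_1\le\cdots$. Let $v_k>0$ satisfy $v_{k+1}=v_k/4$ for $k\ge1$. Put $\lambda_k=t_k-t_{k-1}$ and $a_k=\lambda_kv_k$, and suppose that*
$$a_k\le\rho\ \text{ for all }k,\qquad\sum_ka_k=\infty .$$
*If $e$ is a profile with speed $v_k$ on $[t_{k-1},t_k)$ for every $k$, then $e$ has a model in $L^2(\mathbb R)$ with*
$$\|x(t)\|^2=\rho^2+2\int_t^\infty e\qquad(t\ge0),\tag{3.3}$$
*and with $\|g(t)\|=v(t)$ for all $t>0$.*

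*Proof.* Note that $t_k\to\infty$. Put
$$e_k=e(t_k)=\sum_{i>k}a_iv_i,\qquad b_k=\frac{e_k}{v_k},\qquad r_k=\Big(\rho^2+2\int_{t_k}^\infty e\Big)^{1/2},$$
where $e(0)$ means $e(0+)$, and $b_k$ is defined for $k\ge1$. Then $b_k\le\rho/3\le r_k/3$ and $a_kb_k=\lambda_ke_k$. Integrating $e$ over $[t_{k-1},t_k]$ gives
$$r_{k-1}^2=r_k^2+2a_kb_k+a_k^2.\tag{3.4}$$
In particular, $r_k\le r_{k-1}\le r_k+a_k\le2r_k$.

Define $c_k=(r_k^2+a_kb_k)/(r_{k-1}r_k)>0$. By (3.4),
$$1-c_k^2=\frac{a_k^2(r_k^2-b_k^2)}{r_{k-1}^2r_k^2}\ge\frac89\,\frac{a_k^2}{r_{k-1}^2}.$$
We may therefore write $c_k=\exp(-\delta_k^2/2)$ with $\delta_k\ge0$. Since $\delta_k^2=-\log c_k^2\ge1-c_k^2$, we have
$$\delta_k\ge\frac{\sqrt8}{3}\,\frac{a_k}{r_{k-1}}.\tag{3.5}$$
Let $\theta_0=0$ and $\theta_k=\delta_1+\dots+\delta_k$. Then $\theta_k\to\infty$, because $r_{k-1}\le r_0$ and $\sum a_k=\infty$.

Following [2], consider the Gaussian curve $\psi(\theta)\in L^2(\mathbb R)$ given by
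$$\psi(\theta)(\xi)=(2/\pi)^{1/4}\exp(-(\xi-\theta)^2).$$
It satisfies $\langle\psi(\theta),\psi(\theta')\rangle=\exp(-(\theta-\theta')^2/2)$ and tends weakly to $0$ as $\theta\to\infty$.

Put $x_k=r_k\psi(\theta_k)$. If $\lambda_k=0$, then $x_k=x_{k-1}$. Let $x(t)$ be the piecewise affine curve with $x(t_k)=x_k$. When $\lambda_k>0$, let $g(t)=g_k:=(x_{k-1}-x_k)/\lambda_k$ on $[t_{k-1},t_k)$. Clearly $x(t)\to0$ weakly.

Fix $k$ with $\lambda_k>0$. The choice of $\delta_k$ gives $\langle x_{k-1},x_k\rangle=r_k^2+a_kb_k$. Together with (3.4), this yields
$$\|g_k\|=v_k,\qquad\langle g_k,x_k\rangle=e_k .$$
Hence $\langle g_k,x(t)\rangle=e_k+(t_k-t)v_k^2=e(t)$ on $[t_{k-1},t_k]$. It follows that $(\|x\|^2)'=-2e$ almost everywhere, which proves (3.3). It also follows that (3.1) reduces to
$$\langle g_k,x(s)\rangle\le e(s)\qquad\text{for all }s>0.\tag{3.6}$$

For $s\le t_k$, the monotonicity of $v$ gives
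$$\langle g_k,x(s)\rangle=e_k+\int_s^{t_k}\langle g_k,g\rangle\le e_k+\int_s^{t_k}v^2=e(s).$$

For $s>t_k$, both sides of (3.6) are affine between the nodes, so it suffices to take $s=t_j$ with $j>k$. Put $\Delta=\theta_j-\theta_k$. Since $r_{k-1}c_k/r_k=1+\lambda_ke_k/r_k^2$, we have
$$\begin{aligned}\lambda_k\langle g_k,x_j\rangle&=r_j\Big[r_{k-1}\exp\big(-(\Delta+\delta_k)^2/2\big)-r_k\exp(-\Delta^2/2)\Big]\\&=r_jr_k\exp(-\Delta^2/2)\Big[\Big(1+\frac{\lambda_ke_k}{r_k^2}\Big)\exp(-\delta_k\Delta)-1\Big].\end{aligned}$$
For $\alpha,\beta\ge0$,
$$(1+\alpha)\exp(-\beta)-1\le\frac{\alpha-\beta}{1+\beta}\le(\alpha-\beta)_+ .$$
As $r_j\le r_k$, we obtain
$$\langle g_k,x_j\rangle\le\Big(e_k-\frac{r_k^2\delta_k\Delta}{\lambda_k}\Big)_+.\tag{3.7}$$
For $i>k$, use (3.5) with $r_{k-1}\le2r_k$ and $r_{i-1}\le r_k$ to get
$$\frac{r_k^2\delta_k\delta_i}{\lambda_k}\ge\frac49\,v_ka_i\ge v_ia_i .$$
Summing over $k<i\le j$ gives $r_k^2\delta_k\Delta/\lambda_k\ge e_k-e_j$. Thus the right side of (3.7) is at most $e_j$, and (3.6) follows. □

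We pass to a general profile by writing its tail as an average of these special profiles.

**Proposition 3.3.** *Let $e$ be a profile and $\rho\ge0$. Suppose that $\rho=0$ or $\int_1^\infty v=\infty$. Then $e$ has a model satisfying (3.3) in a separable Hilbert space.*

*Proof.* For $y>0$, let $\tau(y)$ be the length of the interval $\{t>0:v(t)^2>y\}$. The function $\tau$ is finite and nonincreasing. For $t>0$, we have $t<\tau(y)$ if and only if $v(t)^2>y$. By Tonelli's theorem,
$$e(t)=\int_0^\infty(\tau(y)-t)_+\,dy,\qquad2\int_t^\infty e=\int_0^\infty(\tau(y)-t)_+^2\,dy.\tag{3.8}$$
In particular, $\tau\in L^2(0,\infty)$.

For $\eta\ge0$, write $e=e^++e^-$, where $e^+$ and $e^-$ are the contributions of $y>\eta$ and $y\le\eta$ to the first integral in (3.8). In $L^2(\eta,\infty)$, set
$$x^+(t)=(\tau-t)_+,\qquad g^+(t)=\mathbf 1_{\{\tau>t\}}.\tag{3.9}$$
This is a model for $e^+$, because
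$$\langle g^+(t),x^+(s)\rangle\le\int_\eta^\infty(\tau(y)-s)_+\,dy=e^+(s),$$
with equality for $s=t$. Moreover, $\|x^+(t)\|^2=2\int_t^\infty e^+$. Taking $\eta=0$ settles the case $\rho=0$.

Now let $\rho>0$, and choose $\eta>0$ so small that $16\int_0^\eta\tau^2\le\rho^2$. It remains to find a model for $e^-$ that satisfies (3.3).

Let $P$ be normalized Lebesgue measure on $\Omega=(1,16]$. For $\omega\in\Omega$ and $k\ge1$, put
$$y_k=16^{-k}\eta\,\omega,\qquad t_k=\tau(y_k),\qquad m_k=15\cdot16^{-k}\eta,\qquad v_k=4^{1-k}\sqrt\eta,$$
and let $t_0=0$. The $t_k$ are nondecreasing in $k$. Define
$$e_\omega(t)=\sum_{k\ge1}m_k(t_k-t)_+ .$$
As $\omega$ varies, $y_k$ runs through $(16^{-k}\eta,16^{1-k}\eta]$, and $dy_k=m_k\,dP(\omega)$. Consequently,
$$e^-(t)=\int_\Omega e_\omega(t)\,dP(\omega).\tag{3.10}$$
Since $\sum_{j\ge k}m_j=v_k^2$, the speed $v_\omega$ of $e_\omega$ equals $v_k$ on $[t_{k-1},t_k)$.

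We check the hypotheses of Lemma 3.2 for every $\omega$. First,
$$a_k^2\le v_k^2t_k^2\le16\,y_k\tau(y_k)^2\le16\int_0^\eta\tau^2\le\rho^2 .$$
Next, fix $t>0$. We have $v(t)>0$, because $\int_1^\infty v=\infty$. Let $k$ be the first index with $y_k<v(t)^2$. Then $t\in[t_{k-1},t_k)$, and
$$v_\omega(t)^2=v_k^2\le16y_k<16v(t)^2 .$$
If $v(t)^2\le\eta$, we also have $v(t)^2\le16v_k^2$. For $k=1$ this holds because $v_1^2=\eta$, and for $k\ge2$ because $v(t)^2\le y_{k-1}\le16v_k^2$.

Thus $v_\omega\le4v$ everywhere, and $v_\omega\ge v/4$ for large $t$. Hence $e_\omega\le16e$ is a profile, and $\sum a_k=\int_0^\infty v_\omega=\infty$.

Let $(x_\omega,g_\omega)$ be the model of Lemma 3.2. Each $t_k$ is monotone in $\omega$, so the explicit formulas in that lemma make $x_\omega(t)$ and $g_\omega(t)$ jointly Borel measurable in $(\omega,t)$. Furthermore,
$$\|x_\omega(t)\|^2\le\rho^2+32\int_0^\infty e,\qquad\|g_\omega(t)\|\le\sqrt\eta .$$
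We may thus define elements of $L^2(\Omega,P;L^2(\mathbb R))$ by
$$x^-(t)=(\omega\mapsto x_\omega(t)),\qquad g^-(t)=(\omega\mapsto g_\omega(t)).$$
Fubini's theorem gives $x^-(t)-x^-(s)=-\int_s^tg^-$. Dominated convergence shows that $x^-$ is continuous and tends weakly to $0$. Finally, integrate (3.1) and (3.3) for $e_\omega$ over $\omega$. By (3.10), we obtain (3.1) and (3.3) for $e^-$. The orthogonal sum of $(x^+,g^+)$ and $(x^-,g^-)$ is the required model. □

For $\eta=0$, the curve (3.9) is the familiar soft thresholding trajectory of the $L^1$ norm on $L^2(0,\infty)$. So this single function realizes every profile, with $\rho=0$ and the least possible $R$.

*Proof that (b) implies (a) in Theorem 2.2.* Put
$$S=R^2-\rho^2-2\int_0^\infty e\ge0 .$$
We first split $e=e_1+e_2$ into two profiles, with speeds $v_1$ and $v_2$, such that
$$\Big(\int_0^\infty v_1\Big)^2-2\int_0^\infty e_1=S,\qquad\text{and}\qquad\int_1^\infty v_2=\infty\ \text{ if }\rho>0.\tag{3.11}$$
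The left side of the first equation is multiplied by $\kappa$ when $e_1$ is multiplied by $\kappa\ge0$.

If $\int_0^\infty v<\infty$, then $\rho=0$ and $S\le(\int v)^2-2\int e$. So $e_1=\kappa e$ works for some $\kappa\in[0,1]$.

If $\int_0^\infty v=\infty$, let
$$w_n=\min(v^2,n)-\min(v^2,1/n).$$
The functions $w_n$ and $v^2-w_n$ are nonnegative, nonincreasing and right continuous. Each $w_n$ is bounded and has bounded support, and $w_n\uparrow v^2$. Hence, for large $n$,
$$S+2\int_0^\infty e\le\Big(\int_0^\infty\sqrt{w_n}\Big)^2<\infty .$$
Fix such an $n$. Then $e_1(t)=\kappa\int_t^\infty w_n$ satisfies the first equation in (3.11) for some $\kappa\in[0,1]$. The remainder $e_2=e-e_1$ is a profile that agrees with $e$ for large $t$. By (b), the second condition in (3.11) holds as well.

Take the orthogonal sum of the line model (3.2) for $e_1$ and the model of Proposition 3.3 for $e_2$. It is a model for $e$ with $\|x(t)\|\to\rho$ and
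$$\|x(0)\|^2=\Big(\int_0^\infty v_1\Big)^2+\rho^2+2\int_0^\infty e_2=S+\rho^2+2\int_0^\infty e=R^2 .$$
Its ambient space is separable, so it embeds isometrically in $H$. Lemma 3.1 completes the proof, including the assertions on uniqueness and Lipschitz continuity. □

## 4 Discussion

Estimate (1.4) suggests that strong convergence improves the rate. Corollaries 2.5 and 2.6 show that the useful implication runs the other way. Strongly convergent trajectories realize all gap functions, while the gap certifies strong convergence precisely when it certifies finite length at infinity. The rate $1/(t\log^2t)$, which appears in [8] as a barrier for trajectories of finite length, is attained by counterexamples of Baillon's type.

Two questions are left open. First, we prescribe the whole function $e$, but in general only the values $R$ and $\rho$ of the function $r$. A description of all pairs $(e,r)$ needs more than Lemma 2.1: as shown in the Appendix, a trajectory is affine wherever its gap is affine, and $r^2$ is then quadratic. Second, our functions are in general not differentiable. We do not determine the triples $(e,R,\rho)$ that arise when $\nabla f$ has a given Lipschitz constant.

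## 5 Appendix

Here we transfer the results to the discrete methods. Given $0=t_0<t_1<\cdots$ and $\lambda_k=t_k-t_{k-1}$, the proximal point algorithm is
$$y_k:=\frac{x_{k-1}-x_k}{\lambda_k}\in\partial f(x_k),\qquad k\ge1.\tag{5.1}$$

**Theorem 5.1.** *Let $H$ be infinite dimensional. Suppose that $t_k\to\infty$ and that $t_{k+1}\le Ct_k$ for some $C$ and all $k\ge1$. Given real numbers $e_k\ge0$, $k\ge0$, put $w_k=(e_{k-1}-e_k)/\lambda_k$. There exist a proper, lsc, convex $f$ with a minimizer and a sequence (5.1) with $f(x_k)-\min f=e_k$ for all $k\ge0$ if and only if*
$$w_1\ge w_2\ge\dots\ge0,\qquad\sum_{k\ge1}\lambda_ke_k<\infty.\tag{5.2}$$
*Under (5.2), the sequence can be chosen to converge strongly. It can be chosen not to converge strongly if and only if $\sum\lambda_k\sqrt{w_k}=\infty$.*

*Proof.* For a sequence (5.1), the subgradient inequality at $x_k$ gives
$$\|y_k\|^2\le w_k,\qquad w_{k+1}\le\langle y_k,y_{k+1}\rangle .$$
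Hence $\|y_{k+1}\|\le\|y_k\|$ and $w_{k+1}\le\|y_k\|^2\le w_k$. For a minimizer $z$,
$$2\lambda_ke_k\le2\langle x_{k-1}-x_k,x_k-z\rangle\le\|x_{k-1}-z\|^2-\|x_k-z\|^2 .$$
This proves (5.2). Also $\|x_k-x_{k-1}\|\le\lambda_k\sqrt{w_k}$, so the sequence converges strongly if $\sum\lambda_k\sqrt{w_k}<\infty$.

Conversely, assume (5.2). Let $e$ be the piecewise affine function with $e(t_k)=e_k$, and let $\check e=e_k$ on $(t_{k-1},t_k]$. The function $\check e$ is integrable, and $e(t)\le\check e(t/C)$ for $t\ge t_1$. So $e$ is a profile, with $\int_0^\infty v=\sum\lambda_k\sqrt{w_k}$. Corollary 2.5 provides a strongly convergent trajectory with gap $e$. If the sum diverges, it also provides one with $\rho>0$.

It remains to show that, for any trajectory with gap $e$, the points $x(t_k)$ satisfy (5.1). Write $g(t)=\partial f^0(x(t))$. On $(t_{k-1},t_k)$ we have $\|g\|^2=w_k$. For $s<t$ in this interval, the subgradient inequality at $x(s)$ gives
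$$(t-s)w_k=e(s)-e(t)\le\int_s^t\langle g(s),g(\sigma)\rangle\,d\sigma .$$
By the equality case of the Cauchy–Schwarz inequality, $g$ is almost everywhere equal to a constant $y_k$ on the interval. Therefore $x(t_k)=x(t_{k-1})-\lambda_ky_k$, and $y_k\in\partial f(x(t_k))$ because the graph of $\partial f$ is closed. Finally, $f(x(0))-\min f=e_0$. One inequality here is lower semicontinuity, and the other follows from (1.3) with $u=x(0)$. □

**Corollary 5.2.** *Let $H$ be infinite dimensional, and let $\varphi:[1,\infty)\to(0,\infty)$ be nonincreasing. Consider either (5.1) with $\lambda_k=1$, or the method $x_{k+1}=x_k-\nabla f(x_k)$ for convex $f$ with a 1–Lipschitz gradient. For each method, the bound $f(x_k)-\min f=O(\varphi(k))$ guarantees strong convergence, for all such $f$ with a minimizer, if and only if (2.8) holds.*

*Proof.* Put $e_k=f(x_k)-\min f$. Both methods satisfy $\|x_{k+1}-x_k\|^2\le2(e_k-e_{k+1})$ for $k\ge1$. By the Cauchy–Schwarz inequality,
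$$\sum_{2^j\le k<2^{j+1}}\|x_{k+1}-x_k\|\le\sqrt{2^{j+1}e_{2^j}} .$$
Under (2.8) the right side is summable in $j$, so the sequence converges strongly.

If (2.8) fails, the profile (2.9) is affine between consecutive integers. Theorem 5.1 then gives a proximal sequence with unit steps and $e_k\le\varphi(k)$ for $k\ge1$ that does not converge strongly. Let
$$F(z)=\min_y\{f(y)+\tfrac12\|y-z\|^2\}$$
be the Moreau envelope of the corresponding function $f$. It is convex, has a 1–Lipschitz gradient, and satisfies $F\le f$ and $\min F=\min f$. The same sequence obeys $x_{k+1}=x_k-\nabla F(x_k)$, so it is also a counterexample for the second method. □
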